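# The exact range of the extrapolation parameter in a Korpelevich-like algorithm for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Korpelevich-like algorithm of Wu, Yao, Liou and Li has a relaxation parameter $\gamma$ and an extrapolation parameter $\mu$. We determine when it works in Hilbert spaces for operators that are only monotone and Lipschitz continuous. It converges strongly to the minimum-norm solution of every solvable problem, for all sufficiently small constant steps, if and only if $\gamma(1+\mu)^2<2$. For $\gamma=1$, the method of Yao, Marino and Muglia, this means $\mu<\sqrt2-1$, and we give an explicit step bound that is at least $89\%$ of the best possible one. In the whole convergent range, a small step and suitable regularization parameters give the optimal order $O(1/N)$ for the least residual in $N$ iterations.

**MSC:** 47H05; 47J25; 65K15

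**Keywords:** Korpelevich-like algorithm; monotone variational inequality; minimum-norm solution; sharp parameter range; Hilbert spaces

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:C\to H$. We consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$

and write $S(C,A)$ for its solution set. Korpelevich's extragradient method [1] spends a second evaluation of $A$ in each iteration in order to handle operators that are only monotone and Lipschitz continuous. To reach the solution of minimum norm, Yao, Marino and Muglia [2] modified it to

$$y_n=P_C[(1-\alpha_n)x_n-\lambda Ax_n],\qquad x_{n+1}=P_C[x_n-\lambda Ay_n+\mu(y_n-x_n)].\tag{1.2}$$

Wu, Yao, Liou and Li [3] relaxed the second step to

$$x_{n+1}=(1-\gamma)x_n+\gamma P_C[x_n-\lambda Ay_n+\mu(y_n-x_n)],\tag{1.3}$$

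and worked in Banach spaces, with a sunny nonexpansive retraction in place of $P_C$. The term $\mu(y_n-x_n)$ carries the regularization from the first step to the second.

The operator is inverse-strongly monotone in [2], and strongly accretive and Lipschitz continuous in [3]. Under these hypotheses one evaluation per iteration would already suffice. It is therefore natural to ask: *for which $\gamma$ and $\mu$ do these algorithms still solve the problems for which Korpelevich's method was designed?*

We show that in Hilbert spaces, for sufficiently small steps, the answer is exactly

$$\gamma(1+\mu)^2<2.\tag{1.4}$$

No condition on $\{\alpha_n\}\subset(0,1)$ is needed beyond $\alpha_n\to0$ and $\sum\alpha_n=\infty$. If $L$ is the Lipschitz constant, then (1.2) converges when $(1+\mu)^2+\frac54\lambda^2L^2\le2$ and can diverge when $(1+\mu)^2+\lambda^2L^2>2$. Under (1.4), with a small step and $\alpha_n$ a suitable sequence of order $1/n$, the least residual in $N$ iterations is $O(1/N)$.

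Other strongly convergent extragradient methods for monotone operators are known [4–6]. Their analysis uses the fact that the unregularized step does not increase the distance to any solution. For (1.2) and (1.3) this fails for every $\mu>0$ and every step size (Remark 3.8). Anchored and Tikhonov-regularized extragradient methods are studied in [7–9]. They regularize both steps and have no term $\mu(y_n-x_n)$. The methods of [7, 8] attain the order $O(1/N)$ even at the last iterate, and this order cannot be improved [7].

The necessity of (1.4) follows from the classical test with a plane rotation. The main work is to show that no nonlinear operator and no constraint set imposes a further restriction on $\gamma$ and $\mu$. We do this with an energy built from a running average of normal vectors to $C$ (Lemma 3.6). The averaging is modelled on subgradient aggregation [10], and a residual containing a normal vector serves as a potential in [11]. Our proof of the rate compares the sequence with its own shifts, in the spirit of [12].

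## 2 Preliminaries

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The *normal cone* at $y\in C$ is

$$N_C(y)=\{\nu\in H:\langle\nu,v-y\rangle\le0,\ \forall v\in C\}.$$

Thus $y=P_Cv$ if and only if $v-y\in N_C(y)$. The *residual* of (1.1) at $y\in C$ is

$$\operatorname{res}(y)=\operatorname{dist}\big(0,Ay+N_C(y)\big).$$

For $\nu\in H$ and $x\in C$, put

$$\Gamma(\nu,x)=\sup_{v\in C}\langle\nu,v-x\rangle\in[0,\infty].$$

The first lemma is immediate from this definition.

**Lemma 2.1** *Let $x,x'\in C$ and $\nu\in H$.*

(a) *$\Gamma(\cdot,x)$ is convex and vanishes on $N_C(x)$.*

(b) *$\Gamma(\nu,x')=\Gamma(\nu,x)+\langle\nu,x-x'\rangle$.*

(c) *$\langle\nu,x-x'\rangle\ge-\Gamma(\nu,x)$.*

**Lemma 2.2** (Minty; see [13]) *Let $A$ be monotone and continuous. A point $\bar x\in C$ lies in $S(C,A)$ if and only if $\langle Av,v-\bar x\rangle\ge0$ for all $v\in C$. In particular, $S(C,A)$ is closed and convex.*

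**Lemma 2.3** [14] *Let $u_n\ge0$ satisfy $u_{n+1}\le(1-t_n)u_n+t_n\sigma_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\sigma_n\le0$. Then $u_n\to0$.*

## 3 Main results

### 3.1 Assumptions

(A1) $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

(A2) $A:C\to H$ is monotone and $L$-Lipschitz continuous, with $L>0$.

(A3) $S(C,A)\neq\emptyset$. Its element of minimum norm is denoted by $x^*$.

### 3.2 Parameter restrictions

(P1) $\gamma\in(0,1]$, $\mu>0$ and $\lambda>0$ are constants. We put $\theta=\lambda L$.

(P2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Algorithm 3.1** Starting from $x_0\in C$, compute

$$\begin{cases}y_n=P_C[(1-\alpha_n)x_n-\lambda Ax_n],\\ z_n=P_C[x_n-\lambda Ay_n+\mu(y_n-x_n)],\\ x_{n+1}=(1-\gamma)x_n+\gamma z_n,\qquad n\ge0.\end{cases}\tag{3.1}$$

Conditions (A1)–(A3), (P1) and (P2) are in force in all the following statements.

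**Theorem 3.2**

(i) *If $\gamma(1+\mu)^2<2$, there is $\theta_0=\theta_0(\gamma,\mu)>0$ such that $x_n\to x^*$ strongly whenever $\theta\le\theta_0$.*

(ii) *If $\gamma\big((1+\mu)^2+\theta^2\big)>2$, there is a linear $A$ on $C=H=\mathbb R^2$ satisfying (A2) and (A3) such that $\|x_n\|\to\infty$ for every $x_0\ne0$ and every $\{\alpha_n\}$. If $\gamma(1+\mu)^2\ge2$, this applies to every step size.*

**Theorem 3.3** *We have $x_n\to x^*$ strongly in each of the following cases:*

(i) *$\gamma=1$ and $(1+\mu)^2+\frac54\theta^2\le2$;*

(ii) *$C=H$, $\gamma(1+\mu)\ge1$ and $\gamma\big((1+\mu)^2+\theta^2\big)<2$.*

By Theorem 3.2(ii), the bound on $\theta$ in case (i) is at least $2/\sqrt5>0.89$ times the best possible one, and the bound in case (ii) cannot be increased.

**Theorem 3.4** *Let $\gamma(1+\mu)^2<2$. There is $\theta_1=\theta_1(\gamma,\mu)>0$ such that, if $\theta\le\theta_1$ and $\alpha_n=b/(n+b+1)$ with $\gamma\mu b\ge4$, then*

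$$\min_{0\le n\le N}\operatorname{res}(y_n)\le\frac KN,\qquad N\ge1.$$

*Here $K$ depends only on $\gamma,\mu,\lambda,L,b$ and on upper bounds for $\|x_0\|$, $\|Ax_0\|$ and $\|x^*\|$.*

### 3.3 Basic estimates

In this subsection $\theta\le1$. Put

$$F=\lambda A,\qquad m=1+\mu,\qquad\tau=\gamma m,\qquad\delta=2-\gamma m^2.$$

We often omit the index $n$ and mark the index $n+1$ by a superscript $+$. The constants $M,M_1,M_2,\dots$, and those implicit in $O(\cdot)$, depend only on $\gamma$ and $\mu$.

All of $x,y,z$ lie in $C$. Define

$$r=x-y,\qquad d=x-z,\qquad s=y-z,$$
$$a=Fx+\alpha x,\qquad e=a-Fy,\qquad k=a-a^+.$$

The two projections in (3.1) produce the normal vectors

$$\xi=r-a\in N_C(y),\qquad\zeta=d-\mu r-Fy\in N_C(z).$$

With $w=\xi-\zeta$ and $q=Fy+\zeta$, we have $x^+=x-\gamma d$ and

$$q=r-e-w,\qquad d=\mu r+q=mr-e-w,\qquad s=\mu r-e-w.\tag{3.2}$$

The effect of the constraint is measured by the nonnegative numbers

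$$\beta=\Gamma(\xi,x)=-\langle\xi,r\rangle,\qquad\pi=\Gamma(\xi,z)+\Gamma(\zeta,y)=\langle w,s\rangle.$$

From (3.2),

$$\mu\langle w,r\rangle=\pi+\|w\|^2+\langle w,e\rangle,\qquad\|\mu r-e\|^2=\|s\|^2+2\pi+\|w\|^2,\tag{3.3}$$

$$-2\langle q,r\rangle+\gamma\|d\|^2=-\delta\|r\|^2+2(1-\tau)\langle e+w,r\rangle+\gamma\|e+w\|^2.\tag{3.4}$$

To collect the errors due to regularization, put

$$\varepsilon=\alpha\|x\|+\alpha^+\|x^+\|,\qquad\rho=\varepsilon(\|r\|+\varepsilon).$$

Applying (A2) to the pairs $(x,y)$ and $(x,x^+)$, we get

$$\begin{aligned}\|e\|&\le\theta\|r\|+\varepsilon,&\qquad\langle e,r\rangle&\ge-\varepsilon\|r\|,\\ \|k\|&\le\theta\|d\|+\varepsilon,&\langle k,d\rangle&\ge-\varepsilon\|d\|.\end{aligned}\tag{3.5}$$

By (3.3) and (3.5), the norms of $e,s,w,d,k$ are all $O(\|r\|+\varepsilon)$. Hence

$$\|e\|^2+\|k\|^2=O(\theta^2\|r\|^2+\rho),\qquad\varepsilon\|d\|=O(\rho).\tag{3.6}$$

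Finally, set

$$D=\|x-x^*\|^2,\qquad T=2\gamma\mu\alpha\langle x,x-x^*\rangle,\qquad B=2\beta+\|r\|^2.$$

**Lemma 3.5** *We have*

$$D^+\le D-T+2\gamma\mu\beta+2\gamma\Gamma(\zeta,y)-2\gamma\langle q,r\rangle+\gamma^2\|d\|^2,\tag{3.7}$$

$$B^+\le B-2\gamma\beta+2\gamma\Gamma(\xi,z)+\|k\|^2-\frac2m\langle k,e+w\rangle+O(\rho).\tag{3.8}$$

*Proof* By (3.2),

$$D^+=D-2\gamma\mu\langle r,x-x^*\rangle-2\gamma\langle q,y-x^*\rangle-2\gamma\langle q,r\rangle+\gamma^2\|d\|^2.$$

Lemmas 2.1(c) and 2.2 give

$$\langle r,x-x^*\rangle\ge\alpha\langle x,x-x^*\rangle-\beta,\qquad\langle q,y-x^*\rangle\ge-\Gamma(\zeta,y).$$

This proves (3.7).

Next, $\xi-\xi^+=r-k-r^+$, so

$$\begin{aligned}2\beta^+&=2\langle\xi-\xi^+,r^+\rangle+2\langle\xi,y^+-x^+\rangle\\&\le\|r-k\|^2-\|r^+\|^2+2\Gamma(\xi,x^+).\end{aligned}$$

By Lemma 2.1(b), $\Gamma(\xi,x^+)=(1-\gamma)\beta+\gamma\Gamma(\xi,z)$. By (3.2) and (3.5), $m\langle k,r\rangle\ge\langle k,e+w\rangle-\varepsilon\|d\|$. These relations give (3.8). □

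The terms $\beta$, $\pi$ and $w$ in these estimates need not be small compared with $\|r\|^2$ and $\|r\|$, however small $\theta$ is. The next lemma shows that they are small on average.

**Lemma 3.6** *Suppose that $\tau<2$. There are numbers $W_n\ge0$ and $Z_n\ge\beta_n+\pi_n+\|w_n\|^2$ such that*

$$W\le M(Z+\|r\|^2),\qquad W^+\le W-Z+M(\theta^2\|r\|^2+\rho).\tag{3.9}$$

*Proof* Let $\eta\in(0,\frac12]$, to be fixed below. Define averaged normal vectors by

$$\nu_0=\xi_0,\qquad\nu^+=(1-\eta)\nu+\eta\,\frac{\mu\xi+\zeta}{m},$$

and put

$$G=\Gamma(\nu,y),\quad t=\nu-\xi,\quad u=t+\frac wm,\quad g=a+\nu=r+t,\quad h=k+\eta u.$$

By Lemma 2.1, $G$ is finite. We have

$$\nu^+=\nu-\eta u,\qquad g^+=g-h,\qquad d=m(g-u)-e.\tag{3.10}$$

Consequently, with $v=(\tau-1)h-\gamma e$,

$$y-y^+=\gamma d-r+r^+=\tau g^++(t-\tau u+v)-t^+.$$

Using Lemma 2.1 and $\langle\xi^+,y-y^+\rangle\le0$, we obtain

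$$\begin{aligned}G^+&=\Gamma(\nu^+,y)+\langle\nu^+,y-y^+\rangle\\&\le(1-\eta)G+\frac\eta m\pi+\langle t^+,y-y^+\rangle\\&\le(1-\eta)G+\frac\eta m\pi+\tau\langle t^+,g^+\rangle+\frac12\|t-\tau u+v\|^2-\frac12\|t^+\|^2.\end{aligned}\tag{3.11}$$

Define

$$\Phi=G+\frac12\|t\|^2-\tau\langle t,g\rangle+\frac{\tau}{2\eta}\|g\|^2.$$

Then $\Phi\ge G+\frac12\|t-\tau g\|^2\ge0$, because $\eta\tau\le1$. By (3.10),

$$\frac\tau{2\eta}\big(\|g^+\|^2-\|g\|^2\big)=-\tau\langle u,g\rangle-\frac\tau\eta\langle k,g\rangle+\frac\tau{2\eta}\|h\|^2.$$

We add this identity to (3.11). To simplify the sum, we use (3.3) together with

$$\tau\langle t-u,g\rangle=-\gamma\langle w,r\rangle-\gamma\langle w,t\rangle$$

and

$$-\gamma\langle w,t\rangle+\frac12\|t-\tau u\|^2-\frac12\|t\|^2=\frac\gamma m\|w\|^2-\tau\Big(1-\frac\tau2\Big)\|u\|^2.$$

Both follow from $t=u-w/m$. The result is

$$\Phi^+-\Phi\le-\eta G-\Big(\frac\gamma\mu-\frac\eta m\Big)\pi-\frac{\gamma}{\mu m}\|w\|^2-\tau\Big(1-\frac\tau2\Big)\|u\|^2+\mathcal R,\tag{3.12}$$

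where

$$\mathcal R=\langle t-\tau u,v\rangle+\frac12\|v\|^2-\frac\gamma\mu\langle w,e\rangle+\frac\tau{2\eta}\|h\|^2-\frac\tau\eta\langle k,g\rangle.$$

Since $0<\tau<2$, we have

$$\|t-\tau u\|\le\|u\|+\|w\|,\qquad\|v\|\le\eta\|u\|+\|k\|+\|e\|.$$

Moreover, $g=u+(d+e)/m$, so (3.5) gives

$$-\langle k,g\rangle\le\varepsilon\|d\|+\|k\|(\|u\|+\|e\|).$$

Put $Y=\|u\|^2+\|w\|^2$. Young's inequality now yields

$$\mathcal R\le M_1\eta Y+M_1\eta^{-3}\big(\|e\|^2+\|k\|^2+\varepsilon\|d\|\big),$$

with $M_1$ independent of $\eta$. Fix $\eta$ so small that

$$\eta\le\frac\gamma{2\mu},\qquad 2M_1\eta\le\min\Big\{\frac\gamma{\mu m},\ \tau\Big(1-\frac\tau2\Big)\Big\}.$$

By (3.6) and (3.12), there is $c_1=c_1(\gamma,\mu)>0$ such that

$$\Phi^+\le\Phi-c_1(G+\pi+Y)+O(\theta^2\|r\|^2+\rho).$$

On the other hand, (3.6) and (3.8) give

$$B^+\le B-2\gamma\beta+2\gamma(\pi+\|w\|^2)+O(\theta^2\|r\|^2+\rho).$$

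Thus the second inequality in (3.9) holds with

$$W=\frac B{2\gamma}+\frac{2\Phi}{c_1},\qquad Z=\beta+G+\pi+Y.$$

The first follows from $t=u-w/m$ and $g=r+t$. □

The last lemma is a variant of a standard argument for Halpern-type iterations (compare [5, 6]).

**Lemma 3.7** *Suppose that there are numbers $V_n\ge0$ and constants $c\in(0,1)$, $K>0$ such that*

$$D_{n+1}+V_{n+1}\le D_n+(1-c)V_n-c\|r_n\|^2-T_n+K\rho_n,\qquad n\ge0.\tag{3.13}$$

*Then $x_n\to x^*$ strongly.*

*Proof* Put $\kappa=\gamma\mu$ and $\chi_n=\alpha_n^2\|x_n\|^2$, so that $\chi_n\le2\alpha_n^2(D_n+\|x^*\|^2)$. Choose $K_1$, depending only on $c$ and $K$, such that

$$K\rho_n\le\frac c2\|r_n\|^2+K_1(\chi_n+\chi_{n+1}).$$

Let $U_n=D_n+V_n-K_1\chi_n$. Take $n_0$ such that $\kappa\alpha_n\le c$ and $4K_1\alpha_n\le\min\{\kappa,1\}$ for $n\ge n_0$. For these $n$, (3.13) gives

$$U_{n+1}\le U_n-\kappa\alpha_n(D_n+V_n)+\alpha_n\sigma_n,\tag{3.14}$$

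where

$$\sigma_n=2\kappa\langle x^*,x^*-x_n\rangle+4K_1\alpha_n\|x^*\|^2-\frac{c\|r_n\|^2}{2\alpha_n}.$$

Since $\sigma_n\le\kappa(D_n/2+3\|x^*\|^2)$ and $U_n\le D_n+V_n$, we have

$$U_{n+1}\le(1-\kappa\alpha_n/2)U_n+3\kappa\alpha_n\|x^*\|^2.$$

Therefore

$$\tfrac12(D_n-\|x^*\|^2)\le U_n\le\max\{U_{n_0},6\|x^*\|^2\},\qquad n\ge n_0.\tag{3.15}$$

Hence $\{x_n\}$ and $\{Fx_n\}$ are bounded.

Next we show that $\limsup\sigma_n\le0$. Otherwise, along a subsequence, $\sigma_n$ is bounded below by a positive number and $x_n\rightharpoonup\bar x\in C$. The definition of $\sigma_n$ forces $r_n\to0$ along this subsequence. For $v\in C$, monotonicity and $\xi_n\in N_C(y_n)$ give

$$\langle Fv,v-x_n\rangle\ge\langle Fx_n,v-x_n\rangle\ge\langle r_n-\alpha_nx_n,v-y_n\rangle-\langle Fx_n,r_n\rangle\to0.$$

By Lemma 2.2, $\bar x\in S(C,A)$. Thus $\langle x^*,x^*-\bar x\rangle\le0$, which contradicts the choice of the subsequence.

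By (3.14), Lemma 2.3 applies to $\max\{U_n,0\}$ with $t_n=\kappa\alpha_n$. Since $\chi_n\to0$, we conclude that $D_n\to0$. □

### 3.4 Proofs of the theorems

*Proof of Theorem 3.2* (i) Here $\delta>0$, and so $\tau<2$. Let $\theta\le1$. By (3.3), $\langle w,r\rangle=O(Z+\|e\|^2)$. Hence (3.4)–(3.7) give

$$D^+\le D-T-\gamma\delta\|r\|^2+M_2(Z+\theta\|r\|^2+\rho).$$

Put $V=(M_2+1)W$. By Lemma 3.6,

$$D^++V^+\le D+V-T-Z-(\gamma\delta-M_3\theta)\|r\|^2+M_3\rho.$$

Let $\theta_0=\min\{1,\gamma\delta/(2M_3)\}$. Since $V=O(Z+\|r\|^2)$, inequality (3.13) holds for $\theta\le\theta_0$ and a small $c>0$. Lemma 3.7 applies.

(ii) Identify $\mathbb R^2$ with $\mathbb C$ and take $Ax=iLx$. Then $S(C,A)=\{0\}$, and (3.1) becomes

$$x_{n+1}=\big[1-\gamma\theta^2-\gamma\mu\alpha_n-i\gamma\theta(m-\alpha_n)\big]x_n.$$

The factor in brackets has nonzero imaginary part, so it never vanishes. Its squared modulus tends to

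$$1+\gamma\theta^2\big(\gamma(m^2+\theta^2)-2\big)>1.$$

Thus $\|x_n\|\to\infty$ if $x_0\neq0$. □

*Proof of Theorem 3.3* (i) Here $\frac54\theta^2\le\delta=1-2\mu-\mu^2$, so $\theta<1$ and $\mu<\frac12$. We have $q=(1-\mu)r+s$, $d=r+s$ and $\Gamma(\zeta,y)=\pi-\Gamma(\xi,z)$. By (3.3), inequality (3.7) becomes

$$D^+\le D-T+2\mu\beta-2\Gamma(\xi,z)-(1-2\mu)\|r\|^2+\|\mu r-e\|^2-\|w\|^2.$$

Let $\mu'\in(\mu,1)$ and $V=\mu'B$. Adding $\mu'$ times (3.8), and using $\langle e,r\rangle\ge-\rho$, we get

$$D^++V^+\le D+V-T-2(\mu'-\mu)\beta-\delta\|r\|^2+\Psi+O\big((\mu'-\mu)\|r\|^2+\rho\big),\tag{3.16}$$

where

$$\Psi=\|e\|^2-\|w\|^2+\mu\|k\|^2-\frac{2\mu}m\langle k,e+w\rangle.$$

Put $f=k-e$. Completing the square in $w$ and using $-2\langle k,e\rangle=\|f\|^2-\|k\|^2-\|e\|^2$, we find

$$\Psi\le\frac1m\|e\|^2+\frac\mu m\|f\|^2+\frac{\mu^2(2+\mu)}{m^2}\|k\|^2.$$

Since $x^+=z$, we have $f=Fy-Fz-\alpha^+x^+$, and so $\|f\|\le\theta\|s\|+\varepsilon$. By (3.3) and (3.5), the following inequalities hold up to terms $O(\rho)$:

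$$\|e\|^2\le\theta^2\|r\|^2,\qquad\|s\|^2\le(\mu^2+\theta^2)\|r\|^2\le(1-2\mu)\|r\|^2,$$

$$\|f\|^2\le(1-2\mu)\theta^2\|r\|^2,\qquad\|k\|^2\le2\|e\|^2+2\|f\|^2\le4(1-\mu)\theta^2\|r\|^2.$$

Hence $\Psi\le\psi\theta^2\|r\|^2+O(\rho)$, where

$$\psi=1+\frac{\mu^2(6-6\mu-4\mu^2)}{m^2}=\frac54-\frac{(4\mu^2+\mu-1)^2+4\mu(1-2\mu)^2}{4m^2}<\frac54.$$

Thus $\psi\theta^2<\delta$. If $\mu'$ is close enough to $\mu$, then (3.16) implies (3.13), and Lemma 3.7 applies.

(ii) Here $\theta^2<2/\gamma-m^2\le2m-m^2\le1$ and $\xi=\zeta=0$. Since $\tau\ge1$, relations (3.4), (3.5) and (3.7) give

$$D^+\le D-T-\gamma(\delta-\gamma\theta^2)\|r\|^2+O(\rho).$$

As $\delta>\gamma\theta^2$, Lemma 3.7 applies with $V_n=0$. □

*Proof of Theorem 3.4* Let $\theta\le\theta_0$. In this proof $K$ denotes a constant, changing from line to line, with the dependence allowed in the statement.

Since $\|r_n\|\le\|a_n\|$, induction shows that all the quantities of Section 3.3 are bounded by such a constant during any fixed number of initial steps. By (3.15), it follows that

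$$R:=\sup_n\|x_n\|\le K,\qquad\sup_n\|r_n\|\le K.$$

Put $\ell_n=n+b+1$ and $\omega_n=Z_n+\|e_n\|^2$, and define

$$S_N=\sum_{n=0}^N\ell_n^3\|r_n\|^2,\qquad\Omega_N=\sum_{n=0}^N\ell_n^3\omega_n.$$

We estimate each of these sums in terms of the other.

First, multiply the second inequality in (3.9) by $\ell_n^3$ and sum. Since $\ell_n^3-\ell_{n-1}^3\le3\ell_n^2$,

$$\sum_{n=0}^N\ell_n^3Z_n\le b^3W_0+3M\sum_{n=0}^N\ell_n^2(Z_n+\|r_n\|^2)+M\theta^2S_N+M\sum_{n=0}^N\ell_n^3\rho_n.$$

Apart from a fixed number of initial indices, $3M/\ell_n\le\min\{\frac12,\theta^2\}$. Also,

$$\varepsilon_n\le\frac{2bR}{\ell_n},\qquad\rho_n\le\theta^2\|r_n\|^2+(1+\theta^{-2})\varepsilon_n^2,\qquad\|e_n\|^2\le2\theta^2\|r_n\|^2+2\varepsilon_n^2.$$

It follows that

$$\Omega_N\le M_4\theta^2S_N+KN^2,\qquad N\ge1.\tag{3.17}$$

Next, fix $j\ge0$ and write $\hat x_n=x_n-x_{n+j}$, and similarly for the other vectors. As in Lemma 3.5,

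$$\|\hat x^+\|^2=\|\hat x\|^2-2\gamma\mu\langle\hat r,\hat x\rangle-2\gamma\langle\hat q,\hat y\rangle-2\gamma\langle\hat q,\hat r\rangle+\gamma^2\|\hat d\|^2.$$

Monotonicity and Lemma 2.1(c) give $\langle\hat q_n,\hat y_n\rangle\ge-\pi_n-\pi_{n+j}$. Since $0\le\alpha_n-\alpha_{n+j}\le\alpha_nj/\ell_n$, they also give

$$\begin{aligned}\langle\hat r_n,\hat x_n\rangle&\ge\langle\alpha_nx_n-\alpha_{n+j}x_{n+j},\hat x_n\rangle-\beta_n-\beta_{n+j}\\&\ge\frac{\alpha_n}2\Big(\|\hat x_n\|^2-\frac{j^2R^2}{\ell_n^2}\Big)-\beta_n-\beta_{n+j}.\end{aligned}$$

The relations (3.2) are linear, so (3.4) also holds for the vectors with hats. Its right side is then at most $-\frac\delta2\|\hat r_n\|^2+O(\omega_n+\omega_{n+j})$. Using $\gamma\mu b\ge4$, we obtain

$$\|\hat x_{n+1}\|^2+\frac{\gamma\delta}2\|\hat r_n\|^2\le\Big(1-\frac4{\ell_n}\Big)\|\hat x_n\|^2+\frac{Kj^2}{\ell_n^3}+M_5(\omega_n+\omega_{n+j}).$$

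Let $N\ge b+1$, $J=\lceil\sqrt N\rceil$ and $j\le J$. Multiply the last inequality by $\ell_n^3$, use $\ell_n^3-4\ell_n^2\le\ell_{n-1}^3-\ell_n^2$, and sum. This gives

$$\sum_{n=0}^N\Big(\ell_n^2\|x_n-x_{n+j}\|^2+\frac{\gamma\delta}2\ell_n^3\|r_n-r_{n+j}\|^2\Big)\le KN^2+2M_5\Omega_{2N}.\tag{3.18}$$

From $x_n-x_{n+J}=\gamma\sum_{j=0}^{J-1}d_{n+j}$ and (3.2),

$$r_n=\frac{x_n-x_{n+J}}{\tau J}+\frac1J\sum_{j=0}^{J-1}(r_n-r_{n+j})+\frac1{mJ}\sum_{j=0}^{J-1}(e_{n+j}+w_{n+j}).$$

Take squared norms, multiply by $\ell_n^3$ and sum over $n\le N$. Since $\ell_n\le2N\le2J^2$, convexity of $\|\cdot\|^2$ and (3.18) yield

$$S_N\le KN^2+M_6\Omega_{2N}.\tag{3.19}$$

Choose $\theta_1\in(0,\theta_0]$ with $M_4M_6\theta_1^2\le1/32$. For $\theta\le\theta_1$, inequalities (3.17) and (3.19) give

$$S_N\le KN^2+\tfrac1{32}S_{2N},\qquad N\ge b+1.$$

Iterating $i$ times, we get $S_N\le\frac87KN^2+32^{-i}S_{2^iN}$. The last term tends to zero as $i\to\infty$, because the boundedness of $\{r_n\}$ gives $S_N\le KN^4$. Thus $S_N\le KN^2$, and after enlarging $K$ this holds for all $N\ge1$.

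Finally,

$$\lambda\operatorname{res}(y_n)\le\|Fy_n+\xi_n\|=\|r_n-e_n\|\le2\|r_n\|+\varepsilon_n.$$

Hence $\sum_{n\le N}\ell_n^3\operatorname{res}(y_n)^2\le KN^2$. Since $\sum_{n\le N}\ell_n^3\ge N^4/4$, the theorem follows. □

**Remark 3.8** With constraints, the unregularized step can move away from a solution for every choice of $\gamma,\mu,\lambda$. Take $C=\{(v_1,v_2):v_2\ge0\}$ and $A(v_1,v_2)=L(-v_2,v_1)$, so that $x^*=0$. For $\alpha=0$ and $x=(1,h)$ with $0<h\le\theta$, we get

$$y=(1+\theta h,0),\qquad x^+=\big(1+\gamma\mu\theta h,\,(1-\gamma)h\big).$$

Thus $\|x^+\|>\|x\|$ when $h$ is small.

**Remark 3.9** The hypotheses stated in [3] put no upper bound on $\mu$, although the proof there uses $\mu\le1$. Some bound is needed even for strongly monotone operators. For $C=H=\mathbb R$, $A=I$, $\lambda=\frac12$ and $\gamma\mu>4$, iteration (3.1) multiplies $x_n$ by a number not exceeding $1-\gamma\mu/2<-1$.

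**Remark 3.10** Our convergence results concern Hilbert spaces only. Theorem 3.2(ii) shows that (1.4) is necessary for any extension of the theorem of [3] to all Lipschitz accretive operators on the Banach spaces considered there. We do not know whether it is sufficient in those spaces. We have also not determined the exact largest step for a general set $C$, or whether Theorem 3.4 holds for the last iterate.
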